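# When sequential knockoffs hold: bounding the non-exchangeability of auto-regressive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff inference requires synthetic variables that are exchangeable with the observed ones. A simple construction regresses each variable on the other variables and on the previous knockoffs, then permutes the residuals. For Gaussian data of fixed dimension and consistent regressors in a Donsker class, Blain et al. (2024) showed that each step of this sampler converges in Wasserstein distance. We give finite-sample bounds for its whole output, with $n$ samples and $p$ variables, that account for the propagation of errors between steps. First, if the regressors are accurate on average and their relative training errors are bounded, the output is close to an exact knockoff copy, whatever the dimension. Second, with least squares no assumption on the regressors is needed. For $n\ge4p$ and every nonsingular correlation matrix, the squared Wasserstein distance per entry to an exchangeable law is at most $C(p/n)\log^3(n/p)$, with $C$ absolute. This bound extends to other learners through an observable correction. Third, we prove a lower bound $cp/n$. The least-squares rate is thus sharp up to the logarithmic factor, and the condition $p=o(n)$ cannot be relaxed.

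## 1. Introduction

Conditional variable selection asks which variables carry information on an outcome once all the others are known. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) answer this question by comparing each variable with a synthetic control. Their guarantees rest on *exchangeability*: swapping variables with their controls must leave the joint law unchanged. In applications, the law of the covariates is learned from the same data, so exchangeability is usually only approximate.

Blain et al. (2024) documented failures of standard generators on strongly dependent data. As a remedy, they proposed an auto-regressive sampler based on permuted regression residuals. Their Proposition 1 states that, for Gaussian covariates and consistent regressors from a Donsker class, the law sampled at each step converges to its target in the 2-Wasserstein distance $W_2$. The dimension is fixed, no rate is given, and the induction takes the earlier knockoffs to be exactly distributed.

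This last point matters when there are many variables. Each knockoff enters all later regressions, so its error changes both the later predictions and the residuals that are permuted. A step-by-step Lipschitz argument may lose a factor at each of the $p$ steps. We show that the errors obey a conservation law, which yields bounds with absolute constants.

Section 2 sets up the framework and Section 3 reviews generators and their known guarantees. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendix.

## 2. Knockoff framework

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $e_l$ for canonical basis vectors. The relation $a\lesssim b$ means $a\le Cb$ with $C$ absolute, and $O(b)$ is a term of norm $\lesssim b$. The vector $v^c$ is $v$ minus its mean, and matrices are centered column by column. We set $\lambda_n=\log\log(n+20)$.

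**Problem setup.** The matrix $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(\mu,\Sigma)$ rows, where $n\ge2$ and $\Sigma$ is positive definite. Its $j$-th column is $X_j$, and $X_{-j}$ collects the other columns. Regression functions act row by row.

**Knockoffs.** A pair of $n\times p$ matrices $[X,\tilde X]$ is *exchangeable* if its law is unchanged by swapping $X_j$ and $\tilde X_j$, for every $j$. Knockoffs must also be independent of the outcome given $X$. This is automatic here, since the outcome is never used.

**Definition 1 (Exchangeability defect).** The defect of $[X,\tilde X]$ is
$$
\mathcal E=\inf\ \frac1{np}\,\mathbb E\big\|[X,\tilde X]-[X^\circ,\tilde X^\circ]\big\|_F^2 ,
$$
where the infimum runs over all couplings with an exchangeable pair $[X^\circ,\tilde X^\circ]$.

By the triangle inequality, swapping any set of variables moves the law of $[X,\tilde X]$ by at most $2\sqrt{np\,\mathcal E}$ in $W_2$. Discrepancies between swapped laws were used to assess knockoffs by Romano et al. (2020).

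## 3. Knockoff generation methods

### 3.1. Gaussian knockoffs

When $(\mu,\Sigma)$ is known, exact knockoffs are available in closed form (Candès et al., 2018). Barber et al. (2020) bound the effect of using a misspecified law. Fan et al. (2023) couple plug-in Gaussian knockoffs with exact ones, given an accurate estimate of the precision matrix. For $n>2p$, Huang and Janson (2020) obtain exact knockoffs by conditioning on the Gaussian sufficient statistic. These results do not cover in-sample permutation of residuals.

### 3.2. Sequential knockoffs

The Sequential Conditional Independent Pairs (SCIP) algorithm of Candès et al. (2018) draws the $j$-th knockoff from the law of the $j$-th variable given the other variables and the previous knockoffs. They prove that the result is exchangeable. For Gaussian data, SCIP reads
$$
\tilde X_j^*=f_j^*(X_{-j},\tilde X^*_{1:j-1})+\sqrt{s_j}\,\zeta_j .\tag{1}
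$$
Here $f_j^*$ is the conditional mean, which is affine, and $s_j>0$ is the conditional variance. The $\zeta_j$ are independent $\mathcal N(0,I_n)$ vectors, independent of $X$.

The auto-regressive sampler (Blain et al., 2024, Algorithm 2) fits a regressor $f_j$ and sets, for $j=1,\dots,p$,
$$
\hat\epsilon_j=X_j-f_j(X_{-j},\tilde X_{1:j-1}),\qquad
\tilde X_j=f_j(X_{-j},\tilde X_{1:j-1})+\sigma_j\hat\epsilon_j .\tag{2}
$$
We take $\sigma_j$ to be a fresh uniform permutation of the $n$ samples. The regressor may depend arbitrarily on $X$, on the previous steps and on an independent seed.

Related samplers were studied empirically by Kormaksson et al. (2021) and Mason and Fei (2025). Other theory for residual permutation concerns one coordinate at a time. Reyero Lobo et al. (2025) prove $W_2$ consistency of a single step under additive noise. Reyero Lobo et al. (2026) obtain an $n^{-1/2}$ rate in $W_1$ for the losses of a single-coordinate scheme, which does not produce knockoffs. We know of no earlier bound on the joint output of (2) in growing dimension.

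## 4. When knockoffs hold: bounding non-exchangeability

### 4.1. Coupling with exact knockoffs

Let $v_j=1/(\Sigma^{-1})_{jj}\le\Sigma_{jj}$ be the variance of variable $j$ given the others. Define
$$
\alpha^2=\frac1p\sum_{j=1}^p\frac{\mathbb E|(f_j-f_j^*)(X_{-j},\tilde X_{1:j-1})|^2}{ns_j}+\frac{\lambda_n}n,
\qquad
K_0=\max_j\frac{\mathbb E|\hat\epsilon_j|^2}{ns_j}.
$$
The regression error is measured at the points where the algorithm uses $f_j$. In Blain et al. (2024), the Donsker condition serves to handle this reuse of the sample. Here we work with the in-sample error directly and place no restriction on the class of regressors.

**Theorem 1 (Dimension-free validity of auto-regressive sampling).** *Suppose $\alpha<\infty$ and let $R=\min(p\alpha,\,1+\sqrt{K_0})$. For all $n$, $p$ and $\Sigma$, the output of (2) can be coupled with an exact SCIP knockoff copy $\tilde X^*$ of the same $X$ so that*
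$$
\frac1{np}\sum_{j=1}^p\frac{\mathbb E|\tilde X_j-\tilde X_j^*|^2}{v_j}\ \lesssim\ \alpha^2+R\alpha\log\Big(2+\frac R\alpha\Big).
$$

If $K_0$ is bounded and $\alpha\to0$, the bound is of order $\alpha\log(1/\alpha)$, however large $p$ is.

For fixed $p$, it is of order $\alpha^2$, with no condition on $K_0$. This gives the conclusion of Proposition 1 of Blain et al. Indeed, fix $\Sigma$ and let $\alpha\to0$. Since $f_j^*$ is affine, $\hat\epsilon_j$ approaches the Gaussian residual vector of the exact sampler in mean square per entry. Its empirical law therefore tends to $\mathcal N(0,s_j)$. On average over rows, the law sampled at step $j$ then approaches $\mathcal N(f_j^*,s_j)$ in $W_2$.

### 4.2. Exchangeability without a consistency assumption

Consistency is hard to check, because the regressions are trained on columns produced by the algorithm. Our main result does without it.

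Let $r_k$ be the least-squares residual of $X_k$ on an intercept, $X_{-k}$ and $\tilde X_{1:k-1}$. Set
$$
\delta_k=\min\Big(1,\frac{|\hat\epsilon_k-r_k|}{|r_k|}\Big),\qquad \delta^2=\frac1p\sum_{k=1}^p\mathbb E\delta_k^2,
$$
with $\delta_k=\mathbf 1\{\hat\epsilon_k\ne0\}$ when $r_k=0$.

**Theorem 2 (Exchangeability, uniformly over covariances).** *Let $n\ge4p$ and $\max_j\Sigma_{jj}\le1$. Suppose each regressor fits at least as well as the sample mean, that is, $|\hat\epsilon_k|\le|X_k^c|$. Then the output of (2) satisfies*
$$
\mathcal E\ \lesssim\ \frac pn\log^3\frac np+\delta\log\frac e\delta .
$$
*For least squares, $\delta=0$ and the second term vanishes. In that case $\mathcal E\to0$ whenever $p/n\to0$, uniformly in $\Sigma$.*

The condition on $\Sigma_{jj}$ only fixes the scale. No sparsity is required, and the eigenvalues of $\Sigma$ are otherwise unrestricted.

Each $\delta_k$ can be computed from the data. For the Lasso or ridge regression with an unpenalized intercept, the condition on the fit holds, and $\delta_k^2=\min(1,|\hat\epsilon_k|^2/|r_k|^2-1)$ when $r_k\neq0$.

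### 4.3. Sharpness

**Theorem 3 (Lower bound).** *There are absolute constants $c,c_0>0$ such that, for $\Sigma=I_p$ and $2\le p\le c_0n$, the least-squares sampler has $\mathcal E\ge cp/n$.*

The defect therefore does not vanish when $p$ is a small fixed fraction of $n$, even for independent variables.

## 5. Discussion

Both upper bounds rest on one mechanism. The normalized differences between variables and knockoffs are orthonormal for SCIP, and nearly so for least squares. By Bessel's inequality, the squared error created at one step is shared among the later steps and is not multiplied. Theorem 2 needs a further observation: a residual that inherits much error is built mostly from a few recent steps, and such a combination creates little new error.

The results have limits.

- Like the proposition they improve, they assume Gaussian covariates and are stated in $W_2$. They do not by themselves give false discovery control or power.
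- The exchangeable pair in Theorem 2 perturbs $X$ as well as $\tilde X$.
- For $p>n/4$ only Theorem 1 applies, and we do not verify its accuracy condition for the Lasso.
- Theorem 3 concerns this sampler only. We do not know whether the factor $\log^3(n/p)$ in Theorem 2 is needed.

## References

- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.
- Blain, A., Reyero Lobo, A., Linhart, J., Thirion, B. and Neuvial, P. (2024). When knockoffs fail: diagnosing and fixing non-exchangeability of knockoffs. arXiv:2407.06892.
- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
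- Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6.
- Fan, Y., Gao, L. and Lv, J. (2023). ARK: robust knockoffs inference with coupling. arXiv:2307.04400.
- Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48.
- Kormaksson, M. et al. (2021). Sequential knockoffs for continuous and categorical predictors. *Stat. Med.* 40.
- Mason, E. and Fei, Z. (2025). Novel knockoff generation and importance measures with heterogeneous data via conditional residuals and local gradients. arXiv:2508.14882.
- Reyero Lobo, A., Neuvial, P. and Thirion, B. (2025). Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.
- Reyero Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.
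- Romano, Y., Sesia, M. and Candès, E. (2020). Deep knockoffs. *J. Amer. Statist. Assoc.* 115.
- Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

## Appendix A. Three lemmas

Throughout, $m=n-1$, $V=\mathbf 1^\perp\subset\mathbb R^n$, and $P_V$ is the projection onto $V$. The increasing rearrangement of $u$ is $u^\uparrow$. The $\sigma$-field $\mathcal F_k$ is generated by $X$, the seeds, and everything constructed in steps $1,\dots,k$. Other symbols introduced in a proof are local to it.

**Lemma 1 (Permutations).** *Let $u\in\mathbb R^n$ be $\mathcal F$-measurable and let $\sigma$ be a uniform permutation independent of $\mathcal F$. Let $\gamma$ be either $\mathcal N(0,I_n)$ or $\mathcal N(0,P_V/m)$.*

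1. *There is $g\sim\gamma$, independent of $\mathcal F$, with $|\sigma u-g|=|u^\uparrow-g^\uparrow|$.*
2. *If $u\in V$, then given $\mathcal F$, the vector $\sigma u$ has mean zero and covariance $|u|^2P_V/m$.*
3. *The quantity $\mathbb E|g^\uparrow-\mathbb Eg^\uparrow|^2$ is $\lesssim\lambda_n$ for the first choice of $\gamma$, and $\lesssim\lambda_n/n$ for the second.*

*Proof.* Write $u=\pi u^\uparrow$ with $\pi$ an $\mathcal F$-measurable permutation. Draw a fresh $g'\sim\gamma$ and take $g=\sigma\pi(g')^\uparrow$. This proves the first claim, since $\sigma\pi$ is uniform given $(\mathcal F,g')$. The second follows from symmetry.

The empirical law $\mu_n$ of $n$ independent standard Gaussians satisfies $\mathbb EW_2^2(\mu_n,\mathcal N(0,1))\lesssim\lambda_n/n$ (Bobkov and Ledoux, 2019, Corollary 6.14). Applying this to two independent samples gives the third claim for $\mathcal N(0,I_n)$. Centering is a contraction that commutes with sorting, which gives the other case. ∎

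Let $\mathcal I=\{1-p,\dots,p\}$. Indices $l\le0$ will stand for the data, and indices $l\ge1$ for the steps. The second inequality below adapts the classical comparison between entropy production and Dirichlet forms (see Diaconis and Saloff-Coste, 1996).

**Lemma 2 (Conservation of error).** *Let $h_1,\dots,h_p\in\mathbb R^{\mathcal I}$ be orthonormal, with $h_{kl}=0$ for $l>k$. Let $0\le x_l\le R$, with $x_l=0$ for $l\le0$. Put*
$$
\theta_k=\sum_{l<k}h_{kl}^2(x_k^2-x_l^2),\quad \Theta=\sum_k\theta_k^+,\quad
\mathcal D_k=\sum_{l<k}h_{kl}^2(x_k-x_l)^2,\quad \mathcal D=\sum_k\mathcal D_k .
$$
*Then, for all $0\le K\le p$ and $\tau>0$,*
$$
\sum_{l\le K}x_l^2\Big(1-\sum_{k\le K}h_{kl}^2\Big)\le\Theta,\tag{3}
$$
$$
\mathcal D\le2\Theta\log(1+R^2/\tau)+2p\tau .\tag{4}
$$

*Proof.* For any sequence $\phi$ that vanishes on $l\le0$,
$$
\sum_{k\le K}\sum_{l<k}h_{kl}^2(\phi_k-\phi_l)=\sum_{l\le K}\phi_l\Big(1-\sum_{k\le K}h_{kl}^2\Big).\tag{5}
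$$
Taking $\phi_l=x_l^2$ gives (3). By Bessel's inequality, (5) is nonnegative when $\phi\ge0$.

Let $y_l=x_l^2+\tau$ and $\phi_l=y_l\log(y_l/\tau)-y_l+\tau\ge0$. The inequality $(\sqrt a-\sqrt b)^2\le b\log(b/a)-b+a$ gives
$$
(\sqrt{y_k}-\sqrt{y_l})^2\le(y_k-y_l)\log(y_k/\tau)-(\phi_k-\phi_l).
$$
Multiply by $h_{kl}^2$ and sum over $l<k\le p$. By (5), the result is at most $\Theta\log(1+R^2/\tau)$. Finally, $|x_k-x_l|\le|\sqrt{y_k}-\sqrt{y_l}|+\sqrt\tau$. ∎

**Lemma 3 (Uniform control of Gaussian combinations).** *Let $G$ have independent columns distributed as $g\sim\mathcal N(0,P_V/m)$. Let $F$ be 1-Lipschitz and let $\omega_l>0$. There is a random variable $\Gamma$ with $\mathbb E\Gamma^2\lesssim m^{-1}\sum_l\omega_l^{-1}$ such that, for all unit vectors $c$,*
$$
F(Gc)\le\mathbb EF(g)+\Gamma\Big(\sum_l\omega_lc_l^2\Big)^{1/2}.
$$

*Proof.* Put $Z_c=|c|\{F(Gc/|c|)-\mathbb EF(g)\}$ and $Z_0=0$. We bound the increments by an argument of Schechtman (2006). For unit $c,c'$, the vectors $a=G(c+c')/2$ and $b=G(c-c')/2$ are independent. The difference $F(a+b)-F(a-b)$ is odd and 2-Lipschitz in $b$. Gaussian concentration thus gives
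$$
\|Z_c-Z_{c'}\|_{\psi_2}\lesssim|c-c'|/\sqrt m .
$$
This extends to all vectors by homogeneity, since $|tc-t'c'|^2=(t-t')^2+tt'|c-c'|^2$ for unit $c,c'$.

We now use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). If $Z_0=0$ and $\|Z_c-Z_{c'}\|_{\psi_2}\le A|c-c'|$ on a bounded symmetric set $T\ni0$, then $(\mathbb E\sup_TZ_c^2)^{1/2}\lesssim A\,w(T)$, where $w$ is the Gaussian width. The ellipsoid $T=\{\sum\omega_lc_l^2\le1\}$ has $w(T)^2\le\sum\omega_l^{-1}$. Take $\Gamma=\sup_T|Z_c|$. ∎

## Appendix B. Proof of Theorem 1

**The coupling.** We build (1) along with (2). At step $j$, let
$$
\epsilon_j=\{X_j-f_j^*(X_{-j},\tilde X^*_{1:j-1})\}/\sqrt{s_j}.
$$
Lemma 1 applied to $(\epsilon_j,\sigma_j)$ gives $\zeta_j\sim\mathcal N(0,I_n)$ independent of $\mathcal F_{j-1}$. Hence $\tilde X^*$ is an exact SCIP copy. Each $\epsilon_j$ is standard Gaussian, so $\eta_j=\sigma_j\epsilon_j-\zeta_j$ satisfies $\mathbb E|\eta_j|^2\lesssim\lambda_n$.

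Let $Z_l$, $l\le0$, be the columns of $(X-\mathbf 1\mu^\top)\Sigma^{-1/2}$. Unrolling (1) gives deterministic coefficients such that
$$
\frac{X_j-\tilde X_j^*}{\sqrt{2s_j}}=\frac{\epsilon_j-\zeta_j}{\sqrt2}=\sum_{l\le0}h_{jl}Z_l+\sum_{l=1}^jh_{jl}\zeta_l .\tag{6}
$$
In each row, this variable has unit variance and is uncorrelated with $X_{-j}$ and $\tilde X^*_{1:j-1}$. So the $h_j$ are orthonormal, with $h_{jj}=-1/\sqrt2$. Its covariance with the row of $X$ is $\sqrt{s_j/2}\,e_j$. Therefore
$$
2\sum_{l<j}h_{jl}^2=1,\qquad 2\sum_{l\le0}h_{jl}^2=s_j/v_j\le1 .\tag{7}
$$

**The error recursion.** Define
$$
\gamma_j=\frac{(f_j-f_j^*)(X_{-j},\tilde X_{1:j-1})}{\sqrt{s_j}},\qquad
\nu_j=\frac{\sigma_j\hat\epsilon_j}{\sqrt{s_j}}-\zeta_j,\qquad
\Delta_j=\frac{\tilde X_j-\tilde X_j^*}{\sqrt{s_j}} .
$$
Recursion (2) is recursion (1) with $\zeta_j$ replaced by $\zeta_j+\gamma_j+\nu_j$. By (6), $\Delta_j=a_j+\nu_j$, where
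$$
a_j=y_j-\sqrt2\sum_{1\le l<j}h_{jl}\nu_l,\qquad y_j=-\sqrt2\sum_{l=1}^jh_{jl}\gamma_l .
$$
The definitions also give $\hat\epsilon_j/\sqrt{s_j}=\epsilon_j-a_j$. Hence
$$
\nu_j=\eta_j-\sigma_ja_j,\qquad \Delta_j=a_j^c-\sigma_ja_j^c+\eta_j .\tag{8}
$$

Write $\|v\|_n=(\mathbb E|v|^2/n)^{1/2}$. Set $x_j=\|\nu_j^c\|_n$, $x_l=0$ for $l\le0$, $\bar x_j^2=2\sum_{l<j}h_{jl}^2x_l^2$ and $w_j=\|y_j\|_n+\|\eta_j\|_n$. The matrix $(h_{jl})$ is a contraction, so $\sum_jw_j^2\lesssim p\alpha^2$.

By Lemma 1, the $\nu_j^c$ are martingale differences. Thus $\|a_j^c\|_n\le\|y_j\|_n+\bar x_j$, and (8) yields
$$
x_j\le w_j+\bar x_j,\qquad \|\Delta_j\|_n\le2w_j+2\bar x_j .
$$

**Conclusion.** By (7), $\bar x_j\le\max_{l<j}x_l$, so $x_j\le\sum_lw_l\lesssim p\alpha$. The definition of $\nu_j$ gives $x_j\le1+\sqrt{K_0}$. Hence $x_j\lesssim R$.

In Lemma 2, $\theta_j=(x_j^2-\bar x_j^2)/2\le w_jx_j$, so $\Theta\lesssim pR\alpha$. With $\tau=R\alpha$, inequality (4) gives $\mathcal D\lesssim pR\alpha\log(2+R/\alpha)$.

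Finally, (7) implies $\bar x_j\le x_j+\sqrt{2\mathcal D_j}$ and $(s_j/v_j)x_j^2\le2\mathcal D_j$. So $(s_j/v_j)\|\Delta_j\|_n^2\lesssim w_j^2+\mathcal D_j$. Summing over $j$ proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Set
$$
L=\log\frac np,\quad \kappa=\frac{p^2}n,\quad \tau=\frac pn+\delta,\quad L'=\log\Big(1+\frac{16}\tau\Big),\quad \eta=\frac pnL^3+\delta\log\frac e\delta .
$$
Then $\kappa\le p\tau$, $1\le L'\lesssim L$ and $\tau L'\lesssim\eta$. We must show that $\mathcal E\lesssim\eta$.

### C.1. An orthonormal frame and its Gaussian counterpart

Let
$$
d_k=\frac{X_k-\tilde X_k}{\sqrt m}=\frac{\hat\epsilon_k-\sigma_k\hat\epsilon_k}{\sqrt m},\qquad
\rho_k=\frac{|r_k|}{\sqrt m},\qquad u_k=\frac{r_k}{|r_k|},\qquad \xi_k=\sigma_ku_k,
$$
with $u_k=0$ if $r_k=0$. Let $E_k=\operatorname{span}(X_1^c,\dots,X_p^c,d_1,\dots,d_k)\subset V$, and let $P_k$ project onto $E_{k-1}$. The normal equations give
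$$
u_k\in E_{k-1},\qquad u_k\perp d_1,\dots,d_{k-1},\qquad (X^c)^\top u_k=\sqrt m\,\rho_ke_k .\tag{9}
$$

Let $G_0=X^c\Sigma^{-1/2}/\sqrt m$, and obtain $g_k\sim\mathcal N(0,P_V/m)$ from Lemma 1 applied to $(u_k,\sigma_k)$. The matrix $G=[G_0,g_1,\dots,g_p]$ has independent $\mathcal N(0,P_V/m)$ columns, indexed by $\mathcal I$.

Let $Q_0=G_0(G_0^\top G_0)^{-1/2}$. Let $q_k$ be the unit vector along $-(I-P_k)d_k$, or $0$ if $d_k\in E_{k-1}$. Put $Q=[Q_0,q_1,\dots,q_p]$. Its nonzero columns form an orthonormal basis of $E_p$.

Set $\nu_k=q_k-g_k$ if $k\ge1$ and $q_k\ne0$, and $\nu_l=0$ for all other indices. Let $N$ have columns $\nu_l$, and let $x_l=|\nu_l|$. Write $c^0$ for the part of a vector $c$ with indices $l\le0$. For $v\in E_p$ and $c=Q^\top v$,
$$
v=Gc+Nc+(Q_0-G_0)c^0 .\tag{10}
$$

Let $h_k$ be $Q^\top$ applied to the normalized Gram–Schmidt residual of $d_k$ against $d_1,\dots,d_{k-1}$. If that residual is zero, then $q_k=0$ and we set $h_k=e_k$. These vectors satisfy the hypotheses of Lemma 2, whose notation we adopt. Let $h_k'=h_k-h_{kk}e_k$ and
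$$
\Pi_k=\sum_{l<k}e_le_l^\top-\sum_{1\le i<k}h_ih_i^\top,\qquad T_k=N\Pi_k,\qquad c_k=Q^\top u_k,\qquad \pi_k=\Pi_kQ^\top\xi_k .
$$
The matrix $\Pi_k$ is an orthogonal projection. Both $T_k$ and $\Pi_kQ^\top$ are $\mathcal F_{k-1}$-measurable. By (9), $\Pi_kc_k=c_k$, so $\langle c_k,\pi_k\rangle=\langle u_k,\xi_k\rangle$.

Put $b_k=|P_k\xi_k|^2+\delta_k$, so that $|\pi_k|^2\le b_k$. Lemma 1 gives
$$
\mathbb E\sum_k(b_k+|P_kg_k|^2)\lesssim p\tau .\tag{11}
$$

Call step $k$ *regular* if $r_k\neq0$ and $b_k\le1/100$, and let $J$ be the set of regular steps. For $k\in J$, the vector $d_k/\rho_k$ is within $2\delta_k$ of $u_k-\xi_k$, and $|(I-P_k)\xi_k|=1+O(b_k)$. Let $t_k$ be the norm of the Gram–Schmidt residual of $d_k/\rho_k$. Projecting and normalizing gives
$$
q_k=(I-P_k)\xi_k+O(b_k),\qquad t_kh_k'=c_k-\pi_k+O(\delta_k),\tag{12}
$$
$$
1\le t_k\le2,\qquad t_k=\sqrt2+O(\sqrt{b_k}),\qquad Q^\top d_k/\rho_k=\sqrt2\,h_k+O(\sqrt{b_k}).\tag{13}
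$$
For $k\notin J$ there are two cases. Either $b_k>1/100$, and every bounded quantity is $O(b_k)$. Or $r_k=\hat\epsilon_k=0$, and then $d_k=\nu_k=0$ and $h_k'=0$.

Let $\mathcal G=\{\|G\|\le3\}$ and write $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal G}]$. Standard bounds on the singular values of Gaussian matrices give $\mathbb P(\mathcal G^c)\le e^{-m/2}$ and $\mathbb E\|Q_0-G_0\|^2\lesssim p/n$. On $\mathcal G$,
$$
x_k\le\|N\|\le4,\qquad \rho_k\le|X_k^c|/\sqrt m\le3,\qquad |d_k|\le6 .
$$
All pathwise estimates below are made on $\mathcal G$.

### C.2. Errors from different steps are nearly orthogonal

Define
$$
z_k=T_k^\top\nu_k,\qquad o_k=|Nh_k'|^2-\sum_{l<k}h_{kl}^2x_l^2,\qquad Y=\sum_k(|z_k|+|N\pi_k|).
$$
If $v\perp h_1,\dots,h_{j-1}$, then $\sum_{l<j}v_l\langle\nu_l,\nu_j\rangle=\langle v,z_j\rangle$. Applying this to $v=h_k$ and to $v=\Pi_ke_j$ gives
$$
o_k=2\sum_{1\le j<k}h_{kj}\langle h_k,z_j\rangle,\qquad
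\|T_k\|_F^2=\sum_{l<k}x_l^2(\Pi_k)_{ll}+2\sum_{1\le j<k}\langle\Pi_ke_j,z_j\rangle .
$$
The Cauchy–Schwarz and Bessel inequalities, together with (3), then yield
$$
\sum_k|o_k|\le2Y,\qquad \|T_k\|_F^2\le\Theta+2Y .\tag{14}
$$

By (12) and the remark on irregular steps,
$$
|z_k|\le|T_k^\top(I-P_k)\xi_k|+|T_k^\top g_k|+Cb_k .
$$
Given $\mathcal F_{k-1}$, the first two terms and $|N\pi_k|$ each have second moment at most $\|T_k\|_F^2/m$. With $\Phi=\max_k\mathbb E\|T_k\|_F^2$, we get $\bar{\mathbb E}Y\lesssim\sqrt{\kappa\Phi}+p\tau$.

Since $\|T_k\|_F^2\le p(1+\|G\|)^2$ always holds, the event $\mathcal G^c$ contributes $\lesssim pe^{-m/4}\lesssim p\tau$ to $\Phi$. So (14) gives $\Phi\lesssim\bar{\mathbb E}\Theta+\bar{\mathbb E}Y+p\tau$. Combining the two bounds,
$$
\bar{\mathbb E}Y\lesssim(\kappa\,\bar{\mathbb E}\Theta)^{1/2}+p\tau .\tag{15}
$$

### C.3. The error created at one step

Let $F(v)=|v^\uparrow-\mathbb Eg_1^\uparrow|$, which is 1-Lipschitz. For $k\in J$, put
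$$
y_k=|\xi_k-g_k|,\qquad w_k=F(Gc_k)+|(Q_0-G_0)c_k^0|+F(g_k)+|\langle u_k,\xi_k\rangle| .
$$
Lemma 1 and (10) give $y_k\le F(u_k)+F(g_k)\le|Nc_k|+w_k$. Hence $y_k^2-|Nc_k|^2\le2w_ky_k$.

By (12), $\nu_k=(I-P_k)(\xi_k-g_k)-P_kg_k+O(b_k)$, and the first two terms are orthogonal. Also $|q_k-\xi_k|\lesssim\sqrt{b_k}$. Therefore
$$
x_k^2\le y_k^2+|P_kg_k|^2+Cb_k,\qquad y_k\le x_k+C\sqrt{b_k}.
$$

We have $\theta_k-o_k=|h_k'|^2x_k^2-|Nh_k'|^2$. Expanding with (12),
$$
t_k^2(\theta_k-o_k)\le x_k^2-|Nc_k|^2+C\big(|\langle u_k,\xi_k\rangle|x_k+|N\pi_k|+b_k\big).
$$
Combining these inequalities and including the irregular steps, we find for every $k$
$$
\theta_k^+\lesssim\mathbf 1_{k\in J}(w_kx_k+w_k^2)+|N\pi_k|+|o_k|+|P_kg_k|^2+b_k .\tag{16}
$$

### C.4. Summing the errors

For $l<k$, define the weights
$$
\omega_{kl}=k-l+\kappa\quad(l\ge1),\qquad \omega_{kl}=2p\quad(l\le0),
$$
and let $|c|_k^2=\sum_{l<k}\omega_{kl}c_l^2$. The weights lie in $[1+\kappa,2p]$, and $\sum_l\omega_{kl}^{-1}\le\frac12+\log(1+n/p)\lesssim L$.

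There are random variables $\Gamma_k$ such that
$$
w_k\le\Gamma_k|c_k|_k\quad(k\in J),\qquad \mathbb E\Gamma_k^2\lesssim L/n .\tag{17}
$$
To see this, we treat the terms of $w_k$ in turn.

- Lemma 3 bounds $F(Gc_k)-\mathbb EF(g_1)$. It is uniform in $c$, so the dependence of $c_k$ on $G$ does not matter.
- We have $|(Q_0-G_0)c_k^0|\le\|Q_0-G_0\|\,|c_k|_k/\sqrt{2p}$.
- By Lemma 1, $\mathbb EF(g_1)$, $F(g_k)$ and $\langle u_k,\xi_k\rangle$ have second moments $\lesssim\lambda_n/n$, while $|c_k|_k^2\ge1+\kappa$. Moreover $\lambda_n\lesssim(1+\kappa)L$: if $p\le n^{2/3}$ then $L\ge\frac13\log n$, and otherwise $\kappa\ge n^{1/3}$.

It follows from (17) that $\mathbb E\sum_{k\in J}w_k^2\lesssim L\kappa$.

Next, (12) gives $|c_k|_k^2\lesssim|h_k'|_k^2+pb_k$. Using $x_k^2\le2x_l^2+2(x_k-x_l)^2$,
$$
x_k^2|c_k|_k^2\lesssim\sum_{1\le l<k}(k-l)h_{kl}^2x_l^2+p\mathcal D_k+\kappa+pb_k .
$$
The first term is controlled by Bessel's inequality and (3):
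$$
\sum_k\sum_{1\le l<k}(k-l)h_{kl}^2x_l^2=\sum_{K=1}^{p-1}\sum_{l\le K}x_l^2\sum_{k>K}h_{kl}^2\le p\,\Theta .
$$
By (11), (17) and Cauchy–Schwarz,
$$
\bar{\mathbb E}\sum_{k\in J}w_kx_k\lesssim(L\kappa)^{1/2}\big(\bar{\mathbb E}\Theta+\bar{\mathbb E}\mathcal D+p\tau\big)^{1/2}.
$$

By (4), $\bar{\mathbb E}\mathcal D\lesssim L'\,\bar{\mathbb E}\Theta+p\tau$. We sum (16) and use (11), (14) and (15) to obtain
$$
\bar{\mathbb E}\Theta\lesssim L(\kappa\,\bar{\mathbb E}\Theta)^{1/2}+L\kappa+p\tau .
$$
As $\bar{\mathbb E}\Theta$ is finite, this gives $\bar{\mathbb E}\Theta\lesssim L^2\kappa+p\tau$. Consequently
$$
\bar{\mathbb E}\Big(\mathcal D+\sum_k|o_k|\Big)\lesssim p\eta .\tag{18}
$$

### C.5. Approximating differences and midpoints

Let $D=[d_1,\dots,d_p]$ and $S=(X^c+\tilde X^c)/(2\sqrt m)$. Let $B$ have the orthogonal columns $B_k=\sqrt2\,\rho_kh_k\mathbf 1_{k\in J}$.

For $k\in J$, the definition of $o_k$ gives $|Nh_k|^2\lesssim x_k^2+\mathcal D_k+|o_k|$. By (9) and (12), $\rho_k\le3|c_k^0|\lesssim|h_k^0|+\sqrt{b_k}$. Since $|h_k^0|^2x_k^2\le\mathcal D_k$, we get $\rho_k^2x_k^2\lesssim\mathcal D_k+b_k$. With (10) and (13),
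$$
|d_k-GB_k|^2\lesssim\mathcal D_k+|o_k|+b_k+\|Q_0-G_0\|^2 .
$$
This also holds for $k\notin J$. By (18),
$$
\bar{\mathbb E}\|D-GB\|_F^2\lesssim p\eta .\tag{19}
$$

For the midpoints, we first set aside the large eigenvalues of $\Sigma$. Let $U$ be the spectral projection of $\Sigma$ for the eigenvalues above $1/\delta$, with $U=0$ if $\delta=0$. Its rank is at most $p\delta$. Put
$$
H=X^cU/\sqrt m,\qquad A=Q^\top X^c(I-U)/\sqrt m,\qquad M=\Big(I-\sum_{k\in J}h_kh_k^\top\Big)(A-B/2).
$$
Then $S=H+QA-D/2$ and $M^\top B=0$.

The matrix $A$ depends only on $X$, is supported on the rows $l\le0$, and satisfies $\mathbb E\|A\|_F^2\le p$. On $\mathcal G$ we have $\|A\|_F^2\le9p$ and $\delta\|A\|^2\le9$. By (9), $A^\top c_k=\rho_k(I-U)e_k$. So (12) and (13) give, for $k\in J$,
$$
|(A-B/2)^\top h_k|^2\lesssim b_k+|Ue_k|^2+|A^\top\pi_k|^2+\|A\|^2\delta_k^2 .
$$
Here $\mathbb E|A^\top\pi_k|^2\le p/m$ and $\sum_k\mathbb E\delta_k^2=p\delta^2$. Summing over $k$ gives $\bar{\mathbb E}\|A-B/2-M\|_F^2\lesssim p\tau$. Also $\bar{\mathbb E}\|(Q-G)A\|_F^2\lesssim\kappa$. With (19),
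$$
\bar{\mathbb E}\|S-H-GM\|_F^2\lesssim p\eta .\tag{20}
$$

### C.6. Constructing an exchangeable pair

The triple $(H,M,B)$ depends on $G$. We deal with this by discretizing it and applying a transport inequality.

On $\mathcal G$, the triple lies in the deterministic set defined by
$$
H=HU,\quad M^\top B=0,\quad B^\top B\text{ diagonal},\quad \|B\|^2\le18,\quad \|H\|_F^2+\|M\|_F^2\le Cp .
$$
This set has Frobenius radius $\lesssim\sqrt p$ in a space of dimension at most $np\delta+4p^2\le4np\tau$. It therefore contains a $\sqrt{p\tau}$-net of log-cardinality $\lesssim np\tau L'$. Let $\Lambda=(H^\circ,M^\circ,B^\circ)$ be a nearest net point on $\mathcal G$, and let $\Lambda=0$ on $\mathcal G^c$. Let $P^\circ$ project onto the range of $B^\circ$.

The mutual information between $G$ and $\Lambda$ is at most the entropy of $\Lambda$, so
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(G\mid\Lambda)\,\|\,\mathcal L(G)\big)\lesssim np\tau L' .
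$$
For a fixed projection $P$, the matrices $GP$ and $G(I-P)$ are independent. Write $\gamma_P$ for the law of $GP$. The chain rule gives
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(GP^\circ\mid\Lambda,\,G(I-P^\circ))\,\|\,\gamma_{P^\circ}\big)\lesssim np\tau L' .
$$

Talagrand's (1996) inequality states that $W_2^2(\nu,\gamma)\le(2/m)\,\mathrm{KL}(\nu\|\gamma)$ for $\gamma=\mathcal N(0,I/m)$ on a Euclidean space. We apply it conditionally. This yields a matrix $G'$ whose law given $(\Lambda,G(I-P^\circ))$ is $\gamma_{P^\circ}$, and such that
$$
\mathbb E\|GP^\circ-G'\|_F^2\lesssim p\tau L'\lesssim p\eta .\tag{21}
$$

Define $S^\circ=H^\circ+GM^\circ$ and $D^\circ=G'B^\circ$. Since $P^\circ M^\circ=0$, the matrix $S^\circ$ is a function of $(\Lambda,G(I-P^\circ))$. Given these variables, the columns of $D^\circ$ are independent centered Gaussian vectors, because $B^\circ$ has orthogonal columns. Changing the sign of a column of $D^\circ$ thus preserves the law of $(S^\circ,D^\circ)$. Hence
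$$
X^\circ=\mathbf 1\mu^\top+\sqrt m\,(S^\circ+D^\circ/2),\qquad \tilde X^\circ=\mathbf 1\mu^\top+\sqrt m\,(S^\circ-D^\circ/2)
$$
form an exchangeable pair.

By (19)–(21) and the choice of the net,
$$
\bar{\mathbb E}\big(\|S-S^\circ\|_F^2+\|D-D^\circ\|_F^2\big)\lesssim p\eta .
$$
On $\mathcal G^c$ we have $S^\circ=D^\circ=0$ and $|d_k|\le2|X_k^c|/\sqrt m$, so this event contributes $\lesssim pe^{-m/4}\lesssim p\eta$. Finally, $X$ and $\tilde X$ have the same column means. Replacing these by $\mu$ costs $2\operatorname{tr}\Sigma\le2p$ in expected squared norm. Thus $np\,\mathcal E\lesssim mp\eta+p$, which gives $\mathcal E\lesssim\eta$. ∎

## Appendix D. Proof of Theorem 3

In this appendix $\Sigma=I_p$, $\hat\epsilon_k=r_k$, and all columns are centered. Centering can only decrease $\mathcal E$. We first show that a fixed fraction of the residuals stay large.

**Lemma 4 (The first steps are well conditioned).** *There are absolute constants $c_0,c_1\in(0,1/4]$ with the following property. Let $p\le c_0n$, $K=\lfloor c_1p\rfloor$ and $W_k=[X,\tilde X_{1:k}]/\sqrt m$. With probability at least $1/2$, all singular values of $W_K$ lie in $[1/2,2]$.*

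*Proof.* Write $W_k=W_k^\circ+[0,\Psi_k]$, where $W_k^\circ=[X,\sigma_1X_1,\dots,\sigma_kX_k]/\sqrt m$ and $\Psi_k$ has columns
$$
\psi_l=(I-\sigma_l)(X_l-r_l)/\sqrt m,\qquad l\le k .
$$

*The main term.* Fix a unit vector $(a,b)\in\mathbb R^{p+K}$. Given the permutations, $W_K^\circ(a,b)$ is a centered Gaussian vector in $V$ with covariance
$$
m^{-1}\Big\{I+\sum_{k\le K}a_kb_k(\sigma_k+\sigma_k^\top)\Big\}.
$$
This matrix has norm at most $2/m$. Its trace is within $\max_k|\mathrm{fix}(\sigma_k)-1|/m$ of $1$, where the number of fixed points $\mathrm{fix}(\sigma_k)$ has mean and variance $1$. Chebyshev's inequality, Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $0.9$,
$$
\|W_K^{\circ\top}W_K^\circ-I\|\lesssim\sqrt{p/n}.\tag{22}
$$
This settles the case $K=0$. Assume now that $K\ge1$.

*Inner products of the $\psi_k$.* Let $\mathcal H_k$ be generated by $\sigma_{1:k}$, $X_{1:k}$ and $X_{>k}X_{>k}^\top$. Least squares depends only on the span of the predictors, so the first $k$ steps are $\mathcal H_k$-measurable. Call $k$ *active* if $\|\Psi_{k-1}\|\le1$ and the singular values of $W_{k-1}$ lie in $[1/2,2]$. This event belongs to $\mathcal H_{k-1}$.

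Given $\mathcal H_{k-1}$, the block $X_{\ge k}$ is distributed as $ZO$, with $Z$ fixed and $O$ a uniform orthogonal matrix. The vector $\vartheta=Oe_1$ is uniform on the unit sphere of $\mathbb R^{p-k+1}$, and $p-k+1\ge3p/4$ for $k\le K$. Let $Z_1$ be the projection of $Z$ onto the orthogonal complement of the columns of $[X_{1:k-1},\tilde X_{1:k-1}]$. If $k$ is active, the singular values of $Z_1/\sqrt m$ lie in $[1/2,2]$, and
$$
X_k=Z\vartheta,\qquad r_k=\frac{Z_1(Z_1^\top Z_1)^{-1}\vartheta}{\vartheta^\top(Z_1^\top Z_1)^{-1}\vartheta}.
$$

Let $v$ be $\mathcal H_{k-1}$-measurable. Given also $\sigma_k$, the variable $\langle v,\psi_k\rangle$ is odd in $\vartheta$. Its modulus is at most $|\langle v_1,\vartheta\rangle|+|\langle v_2,\vartheta\rangle|$ for fixed vectors with $|v_i|\lesssim|v|$. So, when $k$ is active,
$$
\mathbb E\big[e^{\langle v,\psi_k\rangle}\mid\mathcal H_{k-1}\big]\le e^{C|v|^2/p}.
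$$

Let $\Xi$ be the $K\times K$ matrix with entries $\Xi_{lk}=\langle\psi_l,\psi_k\rangle\mathbf 1\{l<k,\ k\text{ active}\}$. For fixed unit vectors $a,b$, the last bound shows that $a^\top\Xi b$ is a martingale sum with sub-Gaussian variance proxy $\lesssim1/p$. A net argument gives $\|\Xi\|\lesssim\sqrt{K/p}$ with probability at least $0.9$.

*Norms of the $\psi_k$.* If $k$ is active, then
$$
|\psi_k|\le\frac{2|X_k-r_k|}{\sqrt m}\le\frac{4|X_{-k}^\top X_k|}m+\frac{4|\tilde X_{1:k-1}^\top Z\vartheta|}m .
$$
Under (22), the first term is $\lesssim\sqrt{p/n}$. The matrix $\tilde X_{1:k-1}^\top Z/m$ has rank at most $K$ and norm at most $4$. By concentration on the sphere, the second term is $\lesssim\sqrt{K/p}$ except with conditional probability $e^{-3K}$. Note that $Ke^{-3K}\le0.05$.

*Induction.* All these bounds hold together with probability at least $1/2$. Choose $c_0$ small enough that (22) puts the singular values of every $W_k^\circ$ in $[3/4,5/4]$. Then step $1$ is active. If steps $1,\dots,k$ are active and $k\le K$, then
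$$
\|\Psi_k\|^2\le\max_{l\le k}|\psi_l|^2+2\|\Xi\|\le C(c_0+\sqrt{c_1})\le1/16
$$
for small $c_0,c_1$. So step $k+1$ is active. Taking $k=K$ proves the lemma. ∎

*Proof of Theorem 3.* Let $S=\{1,\dots,K+1\}$ and let $A$ be its complement. Then $|S|\ge c_1p$ and $|A|\ge p/4$.

For $k\in S$, the residual $r_k$ is orthogonal to $X_A$, so $X_A^\top\tilde X_k=X_A^\top X_k+X_A^\top\sigma_kr_k$. By Lemma 1,
$$
\mathbb E\|X_A^\top\tilde X_S\|_F^2=\mathbb E\|X_A^\top X_S\|_F^2+\frac1m\sum_{k\in S}\mathbb E\big(|r_k|^2\|X_A\|_F^2\big).
$$
The first term on the right equals $|A||S|m$. On the event of Lemma 4, $|r_k|^2\ge m/4$ for $k\in S$, and $\|X_A\|_F^2\ge|A|m/4$. The second term is therefore at least $|A||S|m/32$. Hence
$$
(\mathbb E\|X_A^\top\tilde X_S\|_F^2)^{1/2}-(\mathbb E\|X_A^\top X_S\|_F^2)^{1/2}\gtrsim p\sqrt m .\tag{23}
$$

Swapping the variables in $S$ moves the joint law by at most $2\sqrt{np\,\mathcal E}$. So there is a copy $[X_A',X_S']$ of $[X_A,X_S]$ such that $\Delta=[X_A,\tilde X_S]-[X_A',X_S']$ satisfies $\mathbb E\|\Delta\|_F^2\le4np\,\mathcal E$. Moreover,
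$$
\|X_A^\top\tilde X_S-X_A'^\top X_S'\|_F\le(\|X_A\|+\|X_S'\|)\,\|\Delta\|_F .
$$
Both operator norms are at most $3\sqrt m$, except with probability $2e^{-m/2}$. Since $|\tilde X_k|\le3|X_k|$, the left side has $L^4$ norm $\lesssim pm$. With (23), this gives
$$
p\sqrt m\lesssim\sqrt m\,\sqrt{np\,\mathcal E}+pm\,e^{-m/8}.
$$
As $n\ge2/c_0$, the last term is absorbed by the left side when $c_0$ is small enough. Therefore $\mathcal E\gtrsim p/n$. ∎
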